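# The Cost of Linearity under Local Model Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonhomme and Weidner (2022) construct an estimator whose worst-case mean squared error (MSE) under local misspecification is minimal among regular, asymptotically linear estimators. We remove the restriction on the class of estimators. For locally quadratic neighborhoods, including entire Kullback–Leibler balls, we characterize the local asymptotic minimax risk and approach it with feasible estimators. The fraction of worst-case MSE that can be saved by giving up linearity lies between $\frac23Q^3$ and $(\pi^2-1)Q$, where $Q$ is the normalized curvature of the linear estimator's worst-case MSE in the neighborhood size. Both constants are best possible, and a closed-form cubic adjustment delivers the guaranteed saving. In particular, the linear estimator is minimax among all estimators only when it makes no adjustment for misspecification.

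## 1 Introduction

A researcher who distrusts part of a model may want an estimator that performs well over a neighborhood of that model. Bonhomme and Weidner (2022, BW hereafter) provide one. Their minimum-MSE estimator adds a sample average to an estimate based on a parametric reference model. Their Theorem 1 shows that no other regular, asymptotically linear estimator has smaller worst-case MSE. They raise the possibility that this remains true without the conditions on competing estimators.

In this paper, we compare their estimator with all estimators. We work with locally quadratic neighborhoods, the setting of all their applications. Some gain from nonlinearity is to be expected, since misspecification is bounded while a linear adjustment is not. Our aim is to determine what governs the size of the gain, and how to obtain it.

The answer depends on how the worst-case MSE of the linear estimator varies with the size of the neighborhood. We bound the gain from above and from below by the curvature of this function. The bounds have optimal constants, and they do not depend on the dimension or on identification of the larger model. They imply that, along any sequence of problems, the linear estimator becomes fully efficient if and only if the curvature vanishes.

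Better estimators can be built from the plot of minimum-MSE estimates against neighborhood size, which BW recommend reporting. Finitely many points on this plot suffice to come arbitrarily close to the minimax risk. A cubic polynomial in its slope already lowers worst-case MSE whenever this is possible.

**Related work and outline.** Our limit problem is the estimation of a linear functional over a Hilbert ball in Gaussian noise, where ridge estimators are linear minimax (Li, 1982). The benchmark result is due to Donoho (1994), building on Ibragimov and Has'minskii (1984) and Donoho *et al.* (1990). Using one-dimensional subproblems, he shows that nonlinear estimators save at most 20 percent. Sacks and Strawderman (1982) show that nonlinear modifications do improve on linear minimax estimators in regression problems, and the idea of perturbing the linear estimator goes back to them. We add a sharp guaranteed gain for every operator and functional. We also give an upper bound that vanishes in problems where one-dimensional subproblems leave a fixed gap.

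With one direction of misspecification, the problem reduces to a bounded normal mean (Casella and Strawderman, 1981; Bickel, 1981). Armstrong *et al.* (2025) use this reduction in a normal model, and Montiel Olea and Zubova (2026) study computation for the bounded mean. Armstrong and Kolesár (2021) transfer Gaussian efficiency bounds for confidence intervals to misspecified moment models. Andrews *et al.* (2026) prove a local asymptotic minimax theorem for a different criterion, which penalizes Kullback–Leibler deviations of the data distribution subject to moment constraints.

Our passage to the Gaussian limit follows standard arguments of Le Cam (van der Vaart, 1998). Our lower bound on risk is a covariance inequality of the type in Weinstein and Weiss (1988). It combines a van Trees score (Gill and Levit, 1995) with a likelihood ratio as in Chapman and Robbins (1951), under new two-dimensional priors.

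Section 2 presents the framework and the main theorem. Section 3 treats parametric and mixture models, Section 4 discusses sensitivity analysis, and Section 5 concludes. Assumptions and proofs are in the appendix.

## 2 Framework of analysis

### 2.1 Setup

The observations $Y_1,\dots,Y_n$ are i.i.d. with density $f_{\beta,\theta}$, and the target is a scalar $\delta_{\beta,\theta}$. (BW write $\pi$ for our $\theta$.) The reference model is $\theta=\theta(\gamma)$, where $\eta=(\beta,\gamma)$ ranges over an open Euclidean set $\mathcal E$. The true $\theta$ belongs to $\Gamma_\epsilon(\gamma)=\{\theta:d(\theta,\theta(\gamma))\le\epsilon\}$, and $n\epsilon\to c\in(0,\infty)$.

Fix $\eta_*\in\mathcal E$, and let a subscript $*$ denote evaluation under the reference model at $\eta_*$. Let $s$ be the score for $\eta$, let $I=\mathbb E_*ss'$, and let $\dot\delta$ be the gradient of $\eta\mapsto\delta_{\beta,\theta(\gamma)}$. The efficient variance under correct specification is $V_0=\dot\delta'I^{-1}\dot\delta$.

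Directions of misspecification $v$ belong to a separable Hilbert space $\mathcal T$. Direction $v$ has score $Sv$, and it moves the target at rate $\langle\bar g,v\rangle$. We remove the part of the score explained by $\eta$ by setting
$$
Cv=I^{-1}\mathbb E_*[s\,Sv],\qquad Kv=Sv-s'Cv,\qquad \langle g,v\rangle=\langle\bar g,v\rangle-\dot\delta'Cv,\qquad H=K^*K .
$$
Then $H$ and $g$ are BW's projected Hessian and gradient. For $r\ge0$, let
$$
u_r=r(1+rH)^{-1}g,\qquad h_r=s'I^{-1}\dot\delta+Ku_r .
$$
Given a preliminary estimator $\hat\eta\in\mathcal E$, their estimator is
$$
\hat\delta^{\rm MMSE}_\epsilon=\delta_{\hat\beta,\theta(\hat\gamma)}+\frac1n\sum_{i=1}^nh_{n\epsilon}(Y_i;\hat\eta).
$$

Let $\nu$ be the spectral measure of $H$ at $g$, so that $\int\varphi\,d\nu=\langle g,\varphi(H)g\rangle$. Define
$$
L(r)=V_0+\int\frac{r}{1+r\lambda}\,d\nu(\lambda),\qquad L=L(c).
$$
Here $L/n$ is BW's approximation to the worst-case MSE. We call
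$$
Q=-\frac{c^2L''(c)}{2L(c)}=\frac1L\int\frac{c^2\lambda}{(1+c\lambda)^3}\,d\nu(\lambda)\in\left[0,\tfrac14\right]\tag{1}
$$
the *curvature*.

To evaluate an arbitrary sequence of estimators, let $\Theta_n(M)=\{(\eta,\theta):|\eta-\eta_*|\le M/\sqrt n,\ \theta\in\Gamma_\epsilon(\gamma)\}$, and define
$$
\mathcal R(\hat\delta)=\sup_{M>0}\ \limsup_{n\to\infty}\ \sup_{\Theta_n(M)}\mathbb E_{\beta,\theta}\min\{n(\hat\delta-\delta_{\beta,\theta})^2,M\}.\tag{2}
$$
This is the usual local asymptotic risk, and it differs from BW's criterion in two ways. It lets $\eta$ vary, so that superefficiency at $\eta_*$ is not rewarded. It also caps large losses, whereas BW discard them, which would give zero risk to an estimator that is always far off. We return to their criterion in Corollary 2.

### 2.2 Heuristic derivation of a cubic adjustment

This subsection motivates our estimator; the proofs use only its definitions. In large samples, the information about misspecification is carried by a Gaussian process $X(h)$, indexed by $h$ in the closure of the range of $K$, with
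$$
\mathbb E_vX(h)=\langle h,Kv\rangle,\qquad {\rm Cov}(X(h),X(\tilde h))=\langle h,\tilde h\rangle,\qquad v\in\mathbb B=\{v:\|v\|^2\le c\}.\tag{3}
$$
This suggests that the minimax risk is
$$
N=V_0+\inf_{\phi}\ \sup_{v\in\mathbb B}\ \mathbb E_v\big(\phi(X)-\langle g,v\rangle\big)^2,\tag{4}
$$
where $\phi$ ranges over all measurable rules. BW's adjustment corresponds to $\phi=T_c$, where $T_r=X(Ku_r)$.

Suppose that $X\sim\mathcal N(v,1)$ and $c$ is small. The minimax estimator of $v$ is then $\sqrt c\tanh(\sqrt cX)$ (Casella and Strawderman, 1981). Its leading departure from the linear rule is a negative multiple of $X^3-3X$. In the general model, we apply this polynomial to the standardized slope of $T_r$ in $\log r$. The slope is
$$
W=X\big(cK(1+cH)^{-2}g\big),
$$
and its covariance with $T_c$ is exactly $QL$. The variance of $W$ and the squared worst-case bias of $T_c$ are, respectively,
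$$
\sigma^2=\int\frac{c^2\lambda}{(1+c\lambda)^4}\,d\nu,\qquad B^2=cL'(c).
$$

The sample counterpart of $W$ is $\hat W=\sqrt n\,\epsilon\,\partial\hat\delta^{\rm MMSE}_\epsilon/\partial\epsilon$. We define the *cubic estimator*
$$
\hat\delta^{\rm cub}_\epsilon=\hat\delta^{\rm MMSE}_\epsilon-\frac{\hat B^2}{3\hat L^2\sqrt n}\left(\hat W^3-3\hat\sigma^2\hat W\right),\tag{5}
$$
where $\hat B,\hat L,\hat\sigma$ are evaluated at $\hat\eta$, with $n\epsilon$ in place of $c$.

### 2.3 Minimax risk and efficiency of the minimum-MSE estimator

Assumption A1 in the appendix formalizes the local approximation of the model. Assumption A2 requires BW's own estimator to have its usual expansion under the reference model. Neither restricts competing estimators.

**Theorem 1.** *Let $n\epsilon\to c\in(0,\infty)$, and let Assumptions A1 and A2 hold at every $\eta_*\in\mathcal E$.*

*(i) Every sequence of estimators satisfies $\mathcal R(\hat\delta)\ge N$, even with $\liminf$ in place of $\limsup$ in (2). For each $\zeta>0$, a single sequence of estimators satisfies $\mathcal R(\hat\delta)\le N+\zeta$ at every $\eta_*$. It is computed from $\hat\eta$ and finitely many minimum-MSE estimates.*

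*(ii) We have $\mathcal R(\hat\delta^{\rm MMSE}_\epsilon)=L$ and $\mathcal R(\hat\delta^{\rm cub}_\epsilon)\le(1-\frac23Q^3)L$.*

*(iii) The minimax risk satisfies*
$$
\frac23\,Q^3\ \le\ 1-\frac NL\ \le\ (\pi^2-1)\,Q.\tag{6}
$$

*(iv) Neither constant in (6) can be improved, even among problems with arbitrarily small $Q$.*

Inequality (6) involves no approximation in model (3). It therefore also holds in finite samples for Gaussian regression with fixed design, known variance, and a bound on a Hilbert norm of the regression function.

By (1), $Q=0$ if and only if $Hg=0$, which is equivalent to $h_c=h_0$. This gives the following characterization.

**Corollary 1.** *Under the conditions of Theorem 1, the minimum-MSE estimator is minimax among all estimators if and only if it has the influence function of the efficient estimator in the reference model. Along any sequence of models, targets and values of $c$, we have $N/L\to1$ if and only if $Q\to0$.*

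The improvement does not come from superefficiency. Under the reference model, the limit distribution of the cubic estimator is centered, and it is unaffected by local changes in $\eta$. Nor does the improvement come from our change of criterion.

**Corollary 2.** *Suppose in addition that the assumptions of BW's Theorem 1 hold, and that $Q>0$. Let $m_n\to0$ and $\sqrt n\,m_n\to\infty$. Let $\tilde\delta$ be (5) with the correction clipped at $\pm M/\sqrt n$, and write*
$$
\mathcal M_n(\hat\delta)=n\sup_{\theta\in\Gamma_\epsilon(\gamma_*)}\mathbb E_{\beta_*,\theta}\big[(\hat\delta-\delta_{\beta_*,\theta})^2\,\mathbf 1\{|\hat\delta-\delta_{\beta_*,\theta}|\le m_n\}\big].
$$
*For $M$ large enough, $\limsup_n\mathcal M_n(\tilde\delta)<L=\lim_n\mathcal M_n(\hat\delta^{\rm MMSE}_\epsilon)$.*

## 3 Applications to parametric models and semi-parametric mixture models

Throughout this section, $I$ is nonsingular and $L>0$.

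### 3.1 Parametric models

Let $\theta$ be finite-dimensional, and let $d$ be a squared weighted Euclidean distance. Suppose that $(\beta_*,\theta(\gamma_*))$ is an interior point, that $f_{\beta,\theta}$ is differentiable in quadratic mean there, and that $\delta_{\beta,\theta}$ and $\theta(\gamma)$ are differentiable. Then Assumption A1 holds. For part (ii), take $\theta_n=\theta(\gamma_n)+v/\sqrt n$ with $\|v\|^2<c$. For part (iii), pass to subsequences along which $\sqrt n(\eta_n-\eta_*)$ and $\sqrt n(\theta_n-\theta(\gamma_n))$ converge.

**A partially identified example.** Let $Y\sim\mathcal N(\sqrt\lambda\,\theta_2,1)$ and $\delta=\theta_1+\sqrt\lambda\,\theta_2$, with reference value $\theta=0$, Euclidean distance, and $c=1$. Then $L=1+\lambda/(1+\lambda)$ and $QL\le1/\lambda$. By (6), $N\to2$ and $N/L\to1$ as $\lambda\to\infty$.

One-dimensional subproblems cannot establish this. By symmetry of the ball, it suffices to consider segments $[-v,v]$. With $\tau=\sqrt\lambda|v_2|$, we have $|\langle g,v\rangle|\le1+\tau$. Applying the left inequality in (6) to the segment, its minimax risk is at most
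$$
\frac{(1+\tau)^2}{1+\tau^2}\left(1-\frac{2\tau^6}{3(1+\tau^2)^6}\right).
$$
The supremum over $\tau$ is less than 2 and does not depend on $\lambda$. $\square$

### 3.2 Semi-parametric mixture models

Let $f_{\beta,\theta}(y)=\int p_\beta(y|a)\theta(a)\,da$, where $\theta$ is the density of a latent vector $A$. Let $\delta_{\beta,\theta}=\mathbb E_\theta\Delta_\beta(A)$, and let $d$ be twice the Kullback–Leibler (KL) divergence.

**Lemma 1.** *Suppose that, at $\eta_*$, the joint reference density of $(Y,A)$ is differentiable in quadratic mean, $\delta_{\beta,\theta(\gamma)}$ is differentiable, and $\Delta_\beta\,\theta(\gamma)^{1/2}$ is continuous in $L^2$. Suppose that $\mathbb E_{\theta(\gamma)}\exp(t_0|\Delta_\beta(A)|)$ is bounded near $\eta_*$ for some $t_0>0$. Then Assumption A1 holds, with $\mathcal T$ the mean-zero functions in $L^2(\theta_*)$, $Sv=\mathbb E_*[v(A)|Y]$, and $\bar g=\Delta_{\beta_*}-\delta_*$.*

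Lemma 1 covers the entire KL ball. By contrast, BW's Assumption A1(iv) requires the neighborhood to be bounded in the tangent norm, whose square is here the $\chi^2$ divergence. This fails for a KL ball around a continuous distribution. To see this, take a set $E$ of reference probability $p$, and let $\theta=(1-t)\theta_*+t\,\theta_*(\cdot|E)$ with $t=\epsilon/(2\log(1/p))$. Convexity gives $d(\theta,\theta_*)\le\epsilon$, yet the $\chi^2$ divergence $t^2(1-p)/p$ diverges as $p\to0$.

## 4 Using the curvature in sensitivity analysis

The curvature is computed from the same Hessian and gradient as the minimum-MSE estimator, so it can be reported alongside the estimates. Combining (6) with Donoho's (1994) bound $L\le\frac54N$, the available gain is at most $\min\{\frac15,(\pi^2-1)Q\}$. The gain guaranteed for the cubic estimator is modest, since $\frac23Q^3\le\frac1{96}$. Obtaining the full gain requires solving the convex problem (4).

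The curvature also shows how the cost of linearity in large neighborhoods depends on identification.

**Corollary 3.** *Fix $V_0$ and $\nu$, and suppose that $L(\cdot)$ is regularly varying at infinity with index $\rho\in[0,1]$. As $c\to\infty$, we have $Q\to\rho(1-\rho)/2$. Hence $N/L\to1$ if and only if $\rho\in\{0,1\}$.*

We have $\rho=0$ under regular identification, where $\int\lambda^{-1}d\nu<\infty$. We have $\rho=1$ when the target is not identified in the limit model, that is, when $\nu(\{0\})>0$. In the ill-posed cases $0<\rho<1$, the limiting gain is at least $\rho^3(1-\rho)^3/12$.

## 5 Conclusion

For locally quadratic neighborhoods, the cost of asymptotic linearity is governed by the curvature of worst-case MSE in the neighborhood size. Whenever the curvature is positive, an explicit cubic adjustment lowers worst-case MSE. Our bounds use the Hilbert structure, and we do not know their analog for other norms, which BW's linear result allows.

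# APPENDIX

## A Main results

### A.1 Notation and assumptions

Let $L^2_0$ denote the mean-zero functions in $L^2(P_*)$. The Bayes risk of a prior is the infimum of average risk over all rules.

**Assumption A1.**

(i) $I$ is nonsingular, $L>0$, the components of $s$ belong to $L_0^2$, and $S:\mathcal T\to L^2_0$ is bounded and linear.

(ii) There is a dense set $\mathcal D\subset\mathbb B$ with the following property. For every vector $\xi$ and every $v\in\mathcal D$, with $\eta_n=\eta_*+\xi/\sqrt n$, there are $\theta_n\in\Gamma_\epsilon(\gamma_n)$ for large $n$ such that
$$
\sqrt n\big(f^{1/2}_{\beta_n,\theta_n}-f_*^{1/2}\big)\to\tfrac12(\xi's+Sv)f_*^{1/2}\quad\text{in }L^2,
$$
and
$$
\sqrt n(\delta_{\beta_n,\theta_n}-\delta_*)\to\xi'\dot\delta+\langle\bar g,v\rangle.\tag{A1}
$$

(iii) For every $M$ and every sequence $(\eta_n,\theta_n)\in\Theta_n(M)$, the law of the sample is contiguous with respect to $P_*^n$. Every subsequence has a further subsequence along which, for some $\xi$ and some $v\in\mathbb B$, (A1) holds and
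$$
\sqrt n(\mathbb E_{\beta_n,\theta_n}h-\mathbb E_*h)\to\mathbb E_*[h(\xi's+Sv)]\quad\text{for all bounded }h.\tag{A2}
$$

We say that a sequence in $\Theta_n(M)$ satisfying (A1) and (A2) *has limit* $(\xi,v)$. The sequences in part (ii) do so, by differentiability in quadratic mean.

**Assumption A2.**

(i) Under $P_*$, $\hat\eta$ is consistent and, whenever $n\epsilon'\to r\in[0,\infty)$,
$$
\sqrt n(\hat\delta^{\rm MMSE}_{\epsilon'}-\delta_*)=\frac1{\sqrt n}\sum_ih_r(Y_i)+o_P(1),\qquad \hat W=\frac1{\sqrt n}\sum_i[cK(1+cH)^{-2}g](Y_i)+o_P(1).
$$

(ii) $V_0$ is continuous in $\eta_*$, and so is $\int\varphi\,d\nu$ for every bounded continuous $\varphi$.

Part (i) is the usual one-step expansion, and it is imposed only under correct specification. For example, suppose that $Y$ takes finitely many values with positive, differentiable reference probabilities. Then part (i) follows from a Taylor expansion if $\hat\eta$ is root-$n$ consistent and $h_r$ and $\partial h_r/\partial r$ are continuous in $(\eta,r)$.

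### A.2 Proof of Theorem 1

We use four lemmas, which are proved in Appendix B. The first three concern Gaussian models only.

**Lemma A1.** *In model (3):*

*(i) For any dense $\mathcal D\subset\mathbb B$, $N-V_0$ is the supremum of the Bayes risks of priors with finite support in $\mathcal D$.*

*(ii) $N-V_0$ is the infimum of the maximum risks of rules $\psi(T_{r_1},\dots,T_{r_k})$ with $k$ finite and $\psi$ bounded and continuous.*

*(iii) Under Assumption A2(ii), $N-V_0$ is lower semicontinuous in $\eta_*$, and the maximum risk of each rule in (ii) is continuous in $\eta_*$.*

**Lemma A2.** *For all $v\in\mathbb B$,*
$$
V_0+\mathbb E_v\Big(T_c-\frac{B^2}{3L^2}(W^3-3\sigma^2W)-\langle g,v\rangle\Big)^2\le\Big(1-\frac23Q^3\Big)L.
$$

The next lemma shows that a weakly identified direction and a second direction contribute almost additively to the risk, although they share one constraint.

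**Lemma A3.** *Let $X_0\sim\mathcal N(\tau_0x,1)$ and $X_1\sim\mathcal N(\tau_1y,1)$ be independent. Let $a,b,\tau_0,\tau_1\ge0$, with $\tau_0^2\le1/7$. The minimax MSE for estimating $ax+by$ over $x^2+y^2\le1$ is at least*
$$
a^2(1-6\tau_0^2)+\frac{b^2}{\pi^2+\tau_1^2}.
$$

**Lemma A4.** *Let Assumptions A1 and A2 hold. Along a sequence with limit $(\xi,v)$, and jointly for finitely many $\epsilon'$ with $n\epsilon'\to r$,*
$$
\sqrt n(\hat\delta_0^{\rm MMSE}-\delta_{\beta_n,\theta_n})\Rightarrow U-\langle g,v\rangle,\qquad\sqrt n(\hat\delta^{\rm MMSE}_{\epsilon'}-\hat\delta^{\rm MMSE}_0)\Rightarrow T_r,\qquad\hat W\Rightarrow W.
$$
*Here $X$ follows (3), and $U\sim\mathcal N(0,V_0)$ is independent of $X$.*

**Proof of Theorem 1.**

*Part (i), lower bound.* Put $\tilde\xi=\xi+Cv$. The score in Assumption A1(ii) is $\tilde\xi's+Kv$, and the limiting target is $\tilde\xi'\dot\delta+\langle g,v\rangle$. Give $\tilde\xi$ and $v\in\mathcal D$ independent priors with finite supports. Index the atoms of the joint prior by $i$, with weights $p_i$.

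For the sequence attached to atom $i$, let $t_{ni}=\sqrt n(\delta_{\beta_n,\theta_n}-\delta_*)$. Let $\Lambda_{ni}$ be the likelihood ratio of the sample relative to $P_*^n$. Choose $M$ such that, for large $n$, these sequences lie in $\Theta_n(M)$ and $M>\max_{i,j}(t_{ni}-t_{nj})^2$. Moving an estimate into the convex hull of the $t_{ni}$ lowers every loss and makes the cap inactive. The average capped risk of any estimator is therefore at least
$$
\mathbb E_*F(\Lambda_n,t_n),\qquad F(\Lambda,t)=\min_x\sum_ip_i\Lambda_i(x-t_i)^2.\tag{A3}
$$

The function $F$ is continuous and nonnegative. By local asymptotic normality (van der Vaart, 1998, Lemma 25.14), $\Lambda_n$ converges in distribution to the Gaussian likelihood ratios with the same scores. So the limit inferior of (A3) is at least the Gaussian Bayes risk.

Since $s$ is orthogonal to the range of $K$, the Gaussian likelihood factorizes. The Bayes risk is thus the sum of those for $\tilde\xi'\dot\delta$ and for $\langle g,v\rangle$. The second can be made arbitrarily close to $N-V_0$ by Lemma A1(i). For the first, take $\tilde\xi=yRI^{-1}\dot\delta$ with $|y|\le1$. Lemma A3 with $a=0$ bounds the minimax risk of this scalar problem below by $R^2V_0^2/(\pi^2+R^2V_0)$, which tends to $V_0$ as $R\to\infty$. By Lemma A1(i), finite priors approach that minimax risk. This proves the lower bound.

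*Part (ii).* Suppose that, along every sequence with limit $(\xi,v)$, the scaled error of $\hat\delta$ converges in distribution to $U+\phi(X)-\langle g,v\rangle$. For each $M$, apply Assumption A1(iii) to a subsequence attaining the limit superior in (2). Since the capped loss is bounded and continuous, we obtain
$$
\mathcal R(\hat\delta)\le V_0+\sup_{v\in\mathbb B}\mathbb E_v(\phi(X)-\langle g,v\rangle)^2.\tag{A4}
$$
The plug-in quantities in (5) are consistent by Assumption A2. Lemmas A2 and A4 then give the bound for the cubic estimator.

For $\phi=T_c$, the bias is $-\langle u_c,v\rangle/c$. The right side of (A4) is therefore $V_0+\|Ku_c\|^2+\|u_c\|^2/c=L$. The sequences in Assumption A1(ii), with $M\to\infty$, give the reverse inequality.

*Part (i), attainment.* By Lemma A1(ii)–(iii), each point of $\mathcal E$ has an open neighborhood on which one fixed rule $\psi(T_{r_1},\dots,T_{r_k})$ has maximum risk below $N-V_0+\zeta$. Take a continuous, locally finite partition of unity $(\chi_l)$ subordinate to these neighborhoods, with associated rules $\psi_l$ and radii $r_{lj}$. Set
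$$
\hat\delta=\hat\delta^{\rm MMSE}_0+\frac1{\sqrt n}\sum_l\chi_l(\hat\eta)\,\psi_l\Big(\big\{\sqrt n(\hat\delta^{\rm MMSE}_{r_{lj}/n}-\hat\delta^{\rm MMSE}_0)\big\}_j\Big).
$$
By Lemma A4, (A4) applies with $\phi=\sum_l\chi_l(\eta_*)\psi_l$. Convexity of squared loss gives $\mathcal R(\hat\delta)\le N+\zeta$.

*Part (iii).* The left inequality follows from Lemma A2. For the right one, replace $(v,K,g)$ by $(v/\sqrt c,\sqrt cK,\sqrt c\,g)$. This makes $c=1$ and leaves $N$, $L$ and $Q$ unchanged.

Write $g=g_0+g_1$, where $g_0$ and $g_1$ are the spectral projections of $g$ on $[0,1/7]$ and $(1/7,\infty)$. Let $e_0$ and $e_1$ be the unit vectors in the directions $g_0$ and $(\pi^2+H)^{-1}g_1$, or zero if the direction vanishes. Then $e_0\perp e_1$ and $Ke_0\perp Ke_1$. By sufficiency, the submodel $v=xe_0+ye_1$ is that of Lemma A3, with $a=\langle g,e_0\rangle$, $b=\langle g,e_1\rangle$ and $\tau_i=\|Ke_i\|$. Hence
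$$
N\ge V_0+\int_{\lambda\le1/7}(1-6\lambda)\,d\nu+\int_{\lambda>1/7}\frac{d\nu}{\pi^2+\lambda}.
$$
For $\lambda\le1/7$, since $(\pi^2-1)(7/8)^3>5.9$,
$$
\frac1{1+\lambda}-(1-6\lambda)\le\frac{41}8\lambda\le\frac{(\pi^2-1)\lambda}{(1+\lambda)^3}.
$$
For $\lambda>1/7$ we have $(\pi^2-2)\lambda>1$, that is, $(1+\lambda)^2<\lambda(\pi^2+\lambda)$. Therefore
$$
\frac1{1+\lambda}-\frac1{\pi^2+\lambda}=\frac{\pi^2-1}{(1+\lambda)(\pi^2+\lambda)}\le\frac{(\pi^2-1)\lambda}{(1+\lambda)^3}.
$$
Integrating gives $L-N\le(\pi^2-1)QL$.

*Part (iv).* Take $Y\sim\mathcal N(\theta,1)$, $\delta=\theta$, and the neighborhood $\theta^2\le\epsilon$. Then $L=c/(1+c)$ and $Q=c/(1+c)^2$, and $N$ is the minimax risk for a normal mean in $[-\sqrt c,\sqrt c]$. Bickel (1981) proves that $N=1-\pi^2/c+o(1/c)$ as $c\to\infty$. Thus $(1-N/L)/Q\to\pi^2-1$.

As $c\to0$, the uniform prior on $\pm\sqrt c$ gives, for $Z$ standard normal,
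$$
N\ge c\big[1-\mathbb E\tanh(c+\sqrt cZ)\big]=c\big[1-c+c^2-\tfrac53c^3+O(c^4)\big].
$$
So $1-N/L\le\frac23c^3+O(c^4)$. Together with (6), this gives $(1-N/L)/Q^3\to\frac23$. In both limits $Q\to0$. $\blacksquare$

### A.3 Proofs of Corollaries 2 and 3

**Proof of Corollary 2.** We use three facts from BW, each uniform over $\Gamma_\epsilon(\gamma_*)$. The linear approximation to their estimator has MSE $O(1/n)$ (their Lemma A2). Its influence function has a bounded moment of some order above two (their Assumption A2(iv)). The remainder has expected absolute value $O(1/n)$ (their Lemma A3).

For either estimator in the corollary, the scaled error can therefore be written as $e_n=l_n+r_n$. Here $l_n$ has a bounded moment of order above two, by Rosenthal's inequality, and $\mathbb E|r_n|=O(n^{-1/2})$. On $\{|e_n|\le\sqrt n\,m_n\}$, we have
$$
|e_n|\le|l_n|+\min\{|r_n|,\sqrt n\,m_n\}.
$$
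The last term has second moment at most $\sqrt n\,m_n\mathbb E|r_n|\to0$. So the trimmed squared errors are uniformly integrable, and their expectations converge to the Gaussian risks along the sequences of Lemma A4.

As in part (ii) of the theorem, $\mathcal M_n(\hat\delta^{\rm MMSE}_\epsilon)\to L$, and $\limsup\mathcal M_n(\tilde\delta)$ is at most the right side of (A4) for the clipped rule. The means of the Gaussian variables are bounded over $\mathbb B$, so the effect of clipping vanishes uniformly as $M\to\infty$. Lemma A2 completes the proof. $\blacksquare$

**Proof of Corollary 3.** If a function $G$ is regularly varying with index $\alpha$ and $G'$ is monotone, then $cG'(c)/G(c)\to\alpha$. This follows by bounding $G'(c)$ between difference quotients over $[c/t,c]$ and $[c,tc]$, and letting $t\downarrow1$.

Both $L'$ and $L''$ are monotone. So $cL'/L\to\rho$. If $\rho>0$, then $L'$ has index $\rho-1$, so $cL''/L'\to\rho-1$ and $Q\to\rho(1-\rho)/2$. If $\rho=0$, then (1) gives $Q\le cL'/L\to0$. The last claim follows from (6). $\blacksquare$

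## B Proofs of the lemmas

### B.1 Lemma A1

Enumerate the positive rationals as $r_1,r_2,\dots$, and let $\mathcal T_0$ be the closed span of the $u_{r_j}$. It contains $g=\lim_{r\to0}u_r/r$, and it is invariant under $H$ because $Hu_r=g-u_r/r$. Thus the target and the means $\mathbb E_vT_{r_j}=\langle Hu_{r_j},v\rangle$ depend only on the projection of $v$ on $\mathcal T_0$. When $v\in\mathcal T_0$, the coordinates of $X$ orthogonal to all $Ku_{r_j}$ are independent noise, so the sequence $(T_{r_j})$ is sufficient.

Let $N_k$ be the infimum of maximum risk over bounded continuous functions of $T_{r_1},\dots,T_{r_k}$. Then $N_k$ decreases to a limit $N_\infty\ge N-V_0$. For a prior $\Pi$ on $\mathbb B\cap\mathcal T_0$, let $b_k(\Pi)$ be the infimum of average risk over the same rules. Bounded continuous functions are dense in $L^2$, so
$$
b_k(\Pi)=\mathbb E\,{\rm Var}(\langle g,v\rangle\,|\,T_{r_1},\dots,T_{r_k}).
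$$

The set $\mathbb B\cap\mathcal T_0$ is compact and metrizable in the weak topology, so the set of priors on it is compact. Average risk is convex in the rule, and it is continuous and affine in the prior. The minimax theorem (Fan, 1953) gives $N_k=\max_\Pi b_k(\Pi)$.

Each $b_k$ is upper semicontinuous, so the sets $\{\Pi:b_k(\Pi)\ge N_\infty\}$ are nonempty, compact and decreasing. Take $\Pi$ in their intersection. By martingale convergence and sufficiency, its Bayes risk given $X$ is at least $N_\infty$. This Bayes risk is at most $N-V_0$, so both equal $N_\infty$. This proves (ii).

For (i), we may restrict attention to rules bounded by $\sqrt c\|g\|$. Their risks are uniformly Lipschitz in $v$, because the total variation distance between the laws at $v$ and $\tilde v$ is at most $\|K(v-\tilde v)\|$. By separability, there is a measurable map $v\mapsto\tilde v\in\mathcal D$ with finite range and with $\mathbb E_\Pi\|v-\tilde v\|$ arbitrarily small. The image of $\Pi$ has nearly the same Bayes risk.

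For (iii), the same approximation lets us choose atoms $v_i$ that are finite linear combinations of the $u_{r_j}$, with $\|v_i\|^2<c$. Hold their coefficients fixed as $\eta_*$ varies. The quantities $\|v_i\|^2$, $\langle g,v_i\rangle$ and $\langle Kv_i,Kv_j\rangle$ are integrals of bounded continuous functions against $\nu$, so they are continuous. The atoms remain in $\mathbb B$ locally. Their Bayes risk has the form (A3), so it is lower semicontinuous. Hence so is $N-V_0$.

Finally, the vector $(\langle g,v\rangle,\mathbb E_vT_{r_1},\dots,\mathbb E_vT_{r_k})$ ranges over $\{G^{1/2}z:|z|^2\le c\}$, where $G$ is the Gram matrix of $g,Hu_{r_1},\dots,Hu_{r_k}$. Both $G$ and the covariance matrix of the $T_{r_j}$ are continuous in $\eta_*$. So is the maximum risk of a fixed $\psi$. $\blacksquare$

### B.2 Lemma A2

If $Q=0$, then $W=0$ and the maximum risk is $L$. Let $Q>0$, so that $\sigma>0$ and $B>0$. Rescale $v$ and the target so that $c=L=1$. Then $B=\|u_1\|$. Define
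$$
e=H(1+H)^{-2}g/\sigma,\qquad\mu=\|e\|,\qquad m=\langle e,u_1\rangle/B .
$$
The spectral formulas give ${\rm Cov}(T_1,W)=\sigma Bm=Q$ and $\sigma^2(1+\mu^2)=Q$. Hence
$$
\sigma=\frac{Bm}{1+\mu^2},\qquad Q=\frac{B^2m^2}{1+\mu^2}.\tag{B1}
$$
Since $V_0+{\rm Var}(T_1)+B^2=1$, we have $B\le1$ and $0<Bm\le1$.

Let $P(t)=t^3-3t$. The correction equals $B\alpha P(W/\sigma)$, where
$$
\alpha=\frac{B\sigma^3}3=\frac{B^4m^3}{3(1+\mu^2)^3}.
$$

Fix $\|v\|\le1$. Put $x=\langle u_1,v\rangle/B$, $w=(1-x^2)^{1/2}$, $z=\langle e,v\rangle$, and $\kappa=(\mu^2-m^2)^{1/2}$. Decomposing $e$ and $v$ along $u_1$ gives $z=mx+y$ with $|y|\le\kappa w$.

The bias of $T_1$ is $-Bx$, and $W/\sigma\sim\mathcal N(z,1)$. Gaussian moments and Stein's identity give
$$
\mathbb EP(W/\sigma)=z^3,\qquad\mathbb EP(W/\sigma)^2=z^6+9z^4+18z^2+6,\qquad{\rm Cov}(T_1,P(W/\sigma))=3Bmz^2.
$$
The risk $R(v)$ in the lemma therefore satisfies
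$$
\frac{R(v)-1}{B^2}=-w^2+\alpha(2xz^3-6mz^2)+\alpha^2(z^6+9z^4+18z^2+6).\tag{B2}
$$
Substitute $z=mx+y$, and use $6|x|(2-x^2)\le7$ and $2|x|w\le1$. This gives
$$
\begin{aligned}
2xz^3-6mz^2+4m^3&=2m^3w^2(2-x^2)-6m^2xy(2-x^2)-6mw^2y^2+2xy^3\\
&\le(4m^3+\kappa^3)w^2+7m^2\kappa w\\
&\le4\mu^3w^2+7m^2\kappa w.
\end{aligned}
$$
We have $4\alpha\mu^3\le1/6$, since $B^4m^3\le1$ and $\mu/(1+\mu^2)\le1/2$. Also $m^4\kappa^2\le4\mu^6/27$, so
$$
-\tfrac56w^2+7\alpha m^2\kappa w\le\tfrac{147}{10}\alpha^2m^4\kappa^2\le5\alpha^2\mu^6 .
$$
As $|z|\le\mu$, the right side of (B2) is at most
$$
-4\alpha m^3+\alpha^2(6\mu^6+9\mu^4+18\mu^2+6)\le-4\alpha m^3+6\alpha^2(1+\mu^2)^3=-2\alpha m^3(2-B^4).
$$
Thus $R(v)\le1-2\alpha m^3B^2$, which equals $1-\frac23Q^3$ by (B1). $\blacksquare$

### B.3 Lemma A3

The square root of the minimax risk is Lipschitz in $b$, so we may assume $b>0$. Put $D=b/(\pi^2+\tau_1^2)$ and $k=a/D$. In this proof, $\|\cdot\|$ is the $L^2$ norm under the joint law of the parameters and the data.

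*A Bayes risk inequality.* Draw $y$ from a smooth positive density $p$ on $(-1,1)$ that vanishes at the endpoints. Given $y$, draw $j\in\{-1,1\}$ with probability $(1+jm(y))/2$, and set $x=x_j(y)$. The functions $m$ and $x_j$ are smooth, with $|m|<1$ and $x_j^2+y^2\le1$. Write
$$
\ell=p'/p,\qquad q=\frac{jm'}{1+jm},\qquad x'=x_j'(y),\qquad\bar x=\mathbb E[x|y].
$$
In the priors chosen below, $\ell$, $q$ and $x'$ are square integrable. Note that $\mathbb E[q|y]=0$ and $\mathbb E[q^2|y]=m'^2/(1-m^2)$.

Let $Z_0=X_0-\tau_0x$ and $Z_1=X_1-\tau_1y$. Define $\Lambda=\exp(-\tau_0xZ_0-\tau_0^2x^2/2)$, $G=a(x-\bar x)+Dq$, and
$$
\Psi=-D(\ell+q+\tau_0x'Z_0+\tau_1Z_1)+G\Lambda .
$$

We claim that $\mathbb E[\phi\Psi]=0$ for every bounded rule $\phi(X_0,X_1)$. The expression in parentheses is the derivative in $y$ of the log joint density of $(j,y,X_0,X_1)$. Its contribution is the integral of a derivative, and it vanishes because $p(\pm1)=0$. The factor $\Lambda$ changes the mean of $X_0$ to zero, so $\mathbb E[\phi\Lambda|j,y]$ does not depend on $j$. Since $\mathbb E[G|y]=0$, the second contribution vanishes too.

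The target $t=ax+by$ is bounded, so it suffices to consider bounded rules. By the claim, each satisfies
$$
\mathbb E(t-\phi)^2\ge2\,\mathbb E[t\Psi]-\mathbb E\Psi^2 .
$$
Decompose
$$
\Psi=-D\ell+a(x-\bar x)-D\tau_1Z_1+\varrho,\qquad\varrho=-D\tau_0x'Z_0+G(\Lambda-1).
$$
The four terms are orthogonal, and the last two have mean zero given $(j,y)$. Since $\mathbb E[y\ell]=-1$,
$$
\mathbb E[t\Psi]=Db-Da\,\mathbb E[\bar x\ell]+a^2\|x-\bar x\|^2 .
$$
Collecting terms gives
$$
\mathbb E(t-\phi)^2\ge a^2+\frac{b^2}{\pi^2+\tau_1^2}+D^2(\pi^2-J)-\|\varrho\|^2,\qquad J=k^2\,\mathbb E(1-x^2)+\|\ell+k\bar x\|^2 .
$$

It remains to choose a prior with $J\le\pi^2$ and $\|\varrho\|^2\le6a^2\tau_0^2$. We have ${\rm Var}(\Lambda|j,y)\le e^{\tau_0^2}-1\le(1.04\,\tau_0)^2$ and $\|x-\bar x\|\le1$. Therefore, if
$$
\|x'\|\le k/2\quad\text{and}\quad\|q\|\le k/\sqrt2,\tag{B3}
$$
then $\|\varrho\|\le a\tau_0[0.5+1.04(1+2^{-1/2})]\le\sqrt6\,a\tau_0$.

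*Case $k\le2$.* Take $p=\cos^2(\pi y/2)$, so that $\|\ell\|^2=\pi^2$. Take $m=0$ and $x_j=(k/\pi)\sin(\pi y)$.

The constraint holds because $\sin^2(\pi y)\le2(1-y^2)$. This inequality is clear for $|y|\le0.7$, and otherwise follows from $|\sin\pi y|\le\pi(1-|y|)$.

Integration by parts gives $\mathbb E[\ell x]=-\mathbb Ex'=-k/2$. Hence $J=k^2+\pi^2+2k\,\mathbb E[\ell x]=\pi^2$. Here $G=0$ and $|x'|\le k$, so $\|\varrho\|\le a\tau_0$.

*Case $2<k\le6$.* Keep $p$, and take $m=y$ and $x_j=j\sqrt{1-y^2}$. Since $p\le1-y^2$, we have $\|x'\|^2\le2/3$ and $\|q\|^2\le2$. So (B3) holds. Direct integration gives
$$
\mathbb Ey^2=\frac13-\frac2{\pi^2}=0.1306\ldots,\qquad\mathbb Ey^4=\frac15-\frac4{\pi^2}+\frac{24}{\pi^4}=0.0410\ldots
$$
Now $\bar x=y\sqrt{1-y^2}$, the function $-\ell$ has the sign of $y$, and $\sqrt{1-y^2}\ge(1-y^2)(1+y^2/2)$. Hence
$$
-\mathbb E[\ell\bar x]\ge-\mathbb E\big[\ell\,(y-y^3/2-y^5/2)\big]=1-\tfrac32\mathbb Ey^2-\tfrac52\mathbb Ey^4>0.7 .
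$$
It follows that
$$
J=\pi^2+2k\,\mathbb E[\ell\bar x]+k^2(2\mathbb Ey^2-\mathbb Ey^4)\le\pi^2-1.4k+0.23k^2\le\pi^2.
$$

*Case $k>6$.* Let $\omega(y)=(k/4)\,{\rm sech}^2(ky/2)$ be the logistic density. Its second moment is $\upsilon=\pi^2/(3k^2)$, and its fourth moment is $7\pi^4/(15k^4)$. Take $p\propto(1-y^2)_+^2\,\omega(y)$, $m=\tanh(ky/2)$, and $x_j=j\sqrt{1-y^2}$.

The weight $(1-y^2)_+^2$ decreases in $|y|$, so the even moments of $p$ are at most those of $\omega$. By Jensen's inequality, the normalizing integral is at least $(1-\upsilon)^2$. Therefore
$$
\|x'\|\le\Big\|\frac y{1-y^2}\Big\|\le\frac{\sqrt\upsilon}{1-\upsilon}<\frac13 .
$$
Also $\|q\|\le k/2$, so (B3) holds. Finally,
$$
\ell+k\bar x=-\frac{4y}{1-y^2}-km\big(1-\sqrt{1-y^2}\big).
$$
Thus $\|\ell+k\bar x\|\le\frac43+k\|y^2\|\le\frac43+\frac{\pi^2}6\sqrt{7/15}<\frac52$, and $J\le\pi^2/3+25/4<\pi^2$. $\blacksquare$

### B.4 Lemma A4

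For a vector $h$ of bounded functions in $L^2_0$, (A2) and the Lindeberg theorem give
$$
n^{-1/2}\sum_ih(Y_i)\Rightarrow\mathcal N\big(\mathbb E_*[h(\xi's+Sv)],\ \mathbb E_*hh'\big).\tag{B4}
$$
For general $h$ in $L_0^2$, take bounded mean-zero $h^{(l)}\to h$ in $L^2(P_*)$. If $l_n\to\infty$ slowly enough, the normalized sum of $h^{(l_n)}$ has the limit in (B4). The normalized sum of $h-h^{(l_n)}$ tends to zero in $P_*$-probability, and hence along the sequence by contiguity. So (B4) holds for all such $h$.

Contiguity also carries over the expansions in Assumption A2(i). With $\tilde\xi=\xi+Cv$, the normalized sum of $h_0$ has limiting mean $\tilde\xi'\dot\delta$ and variance $V_0$, while the scaled target tends to $\tilde\xi'\dot\delta+\langle g,v\rangle$. Functions $h$ in the range of $K$ are orthogonal to $s$, and their sums have limiting mean $\langle h,Kv\rangle$. The lemma follows. $\blacksquare$

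### B.5 Lemma 1

Write $\theta_n^0=\theta(\gamma_n)$. Differentiability in quadratic mean passes from $(Y,A)$ to $Y$, with the score replaced by its conditional expectation (van der Vaart, 1998, Lemma 25.34). Part (i) of Assumption A1 follows, as $S$ is a contraction.

*Part (ii).* Let $\mathcal D$ consist of the bounded $v\in\mathcal T$ with $\|v\|^2<c$. Set
$$
\theta_n=\theta^0_n\big[1+n^{-1/2}(v-\mathbb E_{\theta_n^0}v)\big].
$$
A Taylor expansion gives $n\,d(\theta_n,\theta_n^0)\to\|v\|^2<c$. Expanding the square root shows that the joint density is differentiable in quadratic mean along this sequence, with $v(A)$ added to the reference score. The $L^2$-continuity condition gives ${\rm Cov}_{\theta_n^0}(\Delta_{\beta_n},v)\to\langle\bar g,v\rangle$, which yields (A1).

*Part (iii).* Take a sequence in $\Theta_n(M)$. Let $P$ be the law of the sample, and let $P^0$ be its reference law at $\eta_n$. By data processing, the KL divergence of $P$ from $P^0$ is at most $n\epsilon/2$. For any event $E$, it follows that
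$$
P(E)\log\frac1{P^0(E)}\le\frac{n\epsilon}2+\log2 .
$$
So $P$ is contiguous with respect to $P^0$, which is contiguous with respect to $P_*^n$.

Define $\mathcal L_n(w)=\sqrt n(\mathbb E_{\theta_n}w-\mathbb E_{\theta_n^0}w)$. Suppose that $\mathbb E_{\theta_n^0}\exp(t_0|w_n|)$ is bounded. The Donsker–Varadhan inequality gives, for small $|\tau|$,
$$
\frac{\tau\mathcal L_n(w_n)}{\sqrt n}\le\frac\epsilon2+\log\mathbb E_{\theta_n^0}\exp\big(\tau(w_n-\mathbb E_{\theta_n^0}w_n)\big)=\frac\epsilon2+\frac{\tau^2}2{\rm Var}_{\theta_n^0}(w_n)+O(|\tau|^3).
$$
Taking $\tau=\pm t/\sqrt n$ and optimizing over $t>0$ yields
$$
\limsup_n\mathcal L_n(w_n)^2\le c\,\limsup_n{\rm Var}_{\theta_n^0}(w_n).\tag{B5}
$$

Choose a countable set $\mathcal W$ of bounded functions that is dense in $L^2(\theta_*)$ and closed under rational linear combinations. From any subsequence, extract one along which $\sqrt n(\eta_n-\eta_*)\to\xi$ and $\mathcal L_n$ converges on $\mathcal W$. By (B5) and the Riesz theorem, the limit is $w\mapsto\mathbb E_*[vw]$ for some $v\in\mathbb B$.

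Now suppose that $w_n$ satisfies the exponential moment bound and that $w_n(\theta_n^0)^{1/2}\to w\,\theta_*^{1/2}$ in $L^2$. Applying (B5) to $w_n-\tilde w$, with $\tilde w\in\mathcal W$ close to $w$, shows that $\mathcal L_n(w_n)\to\mathbb E_*[vw]$.

Taking $w_n=\Delta_{\beta_n}$, and adding the change in the reference target, gives (A1). For bounded $h$, take $w_n(a)=\int h(y)p_{\beta_n}(y|a)\,dy$. These functions are uniformly bounded. They converge in $L^1(\theta_*)$ to $\mathbb E_*[h(Y)|A=a]$, because the joint reference densities converge in $L^1$. The $L^2$ condition therefore holds, and $\mathcal L_n(w_n)\to\mathbb E_*[h\,Sv]$. The change in the reference model contributes $\mathbb E_*[h\,\xi's]$, which gives (A2). $\blacksquare$
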